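# An Exact Convergence Rate for Differential Evolution with a Small Crossover Probability on Separable Functions, and the Failure of Linear Scalability

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With a population proportional to the dimension $D$, branching factor bounds allow differential evolution (DE) and particle swarm optimization (PSO) to halve their error in a constant number of generations. Cauwet et al. left open whether they do so, and asked for upper bounds on their runtime.

We determine the convergence rate of unmodified DE/rand/1/bin in the following regime. The population size $\lambda$ is between linear and polynomial in $D$, the crossover probability $Cr$ is between $D^{-1/100}$ and an inverse power of $\log D$, and $F=(D/Cr)^{1/4}/\lambda$. As $D\to\infty$, with high probability and for superpolynomially many generations, DE approaches the global optimum linearly, at rate $(1+o(1))\sqrt{Cr/(2\pi D)}$. This holds for all separable functions with uniformly smooth Morse components of quadratic growth, if the optimum is well inside the initialization box. In particular, the Rastrigin function and the sphere have the same rate.

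We also show that the runtime does not scale linearly. With a polynomial population, on a sphere with off-centre optimum, DE needs $\Omega((D/\log D)^{1/4})$ generations for all time-independent $F$ and $Cr$, and $\Omega((D/\log D)^{1/2})$ generations if $Cr\cdot F\le D^{-1/2}$. Global-best PSO needs $\Omega(\sqrt D)$ generations in the worst case over the optimum.

**General Terms:** Theory

**Keywords:** Differential Evolution, Convergence Rate, Parallelism, Particle Swarm Optimization

## 1. INTRODUCTION

A population-based optimizer can evaluate all its individuals at the same time. This helps only if the algorithm can combine what the evaluations reveal. We study how well this is done by algorithms in which each individual makes one pairwise comparison per generation.

Section 1.1 fixes the model of parallelism and Section 1.2 the measure of speed. Section 1.3 recalls the known lower bound and the question it raises. Section 1.4 presents the algorithms and earlier work. Section 2 proves the exact rate of DE. Sections 3 and 4 give lower bounds for DE and PSO respectively. All logarithms are natural.

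### 1.1 Parallel black-box optimization

We look for the minimizer $x^*$ of a function $f:\mathbb R^D\to\mathbb R$. As in [2], there are $\lambda$ processors, one per individual, and evaluations dominate the cost. Time is therefore the number of generations.

### 1.2 Convergence rate

An algorithm has *rate* $r$ over a given horizon if $\log\|x_n-x^*\|$ decreases like $-rn$ during that horizon. The *runtime* $n_{\epsilon,\delta}$ is the number of generations needed to reach precision $\epsilon$ with probability $1-\delta$, wherever the optimum is.

*Linear scalability* means that $\lambda=\Theta(D)$ processors give a rate independent of $D$. In [2] it is defined through a limit $n\to\infty$, and then examined through runtime bounds and finite runs. We use the runtime form: $n_{\epsilon,\delta}=O(\log(D/\epsilon))$ when $\lambda=\Theta(D)$.

### 1.3 Branching factor

A generation of $\lambda$ pairwise comparisons has at most $2^\lambda$ outcomes. Using the counting method of [6, 18], Cauwet et al. [2] deduced that $n_{\epsilon,\delta}=\Omega(\log(1/\epsilon))$ for DE and PSO when $\lambda=D$. This is compatible with linear scalability, and their experiments suggested that suitable parameters come close to the bound. They named a matching upper bound on the runtime as their main open problem.

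### 1.4 Differential evolution and particle swarm optimization

**Differential evolution.** We study the original DE/rand/1/bin of [17], in the synchronous form used in [2]. We call an index $i$ a *slot*, and a number $x_{ij}$ an *entry*.

**Algorithm 1.** Draw $x_1,\dots,x_\lambda$ independently and uniformly in a box. In each generation, independently and in parallel for each slot $i$:

1. Draw distinct slots $a_i,b_i,c_i\ne i$ uniformly. The *mutant* is $y_i=x_{a_i}+F(x_{b_i}-x_{c_i})$.
2. Draw $R_i$ uniformly in $\{1,\dots,D\}$. The *mask* has $B_{iR_i}=1$, and its other bits $B_{ij}$ are independent Bernoulli$(Cr)$.
3. The trial point has coordinates $x_{ij}+B_{ij}(y_{ij}-x_{ij})$. It replaces $x_i$ if its fitness is smaller.

The theory of DE is surveyed in [14]. The effect of mutation and crossover on the population variance, without selection, is computed in [19]. A model of the population density is studied in [8], and [11] shows that a finite population can collapse away from the optimum. Hitting times of an adaptive variant are bounded in [13], in terms of how often favourable configurations occur. For binary DE, [5] identifies the dependencies between coordinates as the main obstacle, and proves some results only for a variant with fewer dependencies. We know of no published determination of the convergence rate of Algorithm 1.

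Small values of $Cr$ are recommended for separable functions on empirical grounds [16]. For genetic algorithms, a square-root dependence on the dimension was predicted in [12] by treating the coordinates as independent; see [15] for a runtime analysis on OneMax. Our proof borrows from population genetics the idea of weighting individuals by their contribution to the pedigree [1, 4].

**Particle swarm optimization.** In global-best PSO [10], particle $i$ has a position $x_i$, a velocity $v_i$ and a personal best $p_i$. With random coefficients $r_p,r_g$, it performs
$$v_i\leftarrow wv_i+\phi_pr_p(p_i-x_i)+\phi_gr_g(g-x_i),\qquad x_i\leftarrow x_i+v_i,$$
and then compares $x_i$ with $p_i$. At the end of the generation, $g$ becomes the best of the $p_i$.

**Outline of this paper.**

- We find the exact rate of DE with small $Cr$ and a prescribed $F$, on a class of separable functions that includes multimodal ones (Theorem 1). The runtime can be $\sqrt D\log(1/\epsilon)$ up to a power of $\log D$.
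- We show that no time-independent parameters make DE linearly scalable, and that the exponent $1/2$ is optimal when $Cr\cdot F\le D^{-1/2}$ (Theorem 2).
- We show that global-best PSO is not linearly scalable either (Theorem 3).

## 2. MATHEMATICAL ANALYSIS

Fix $M\ge2$. A problem is *$M$-admissible* if $f(x)=\sum_jf_j(x_j-x_j^*)$, where each $f_j\in C^3(\mathbb R)$ satisfies
$$f_j(0)=0,\qquad f_j(x)\ge x^2/M,\qquad |f_j''|,|f_j'''|\le M,\qquad |f_j'|+|f_j''|\ge1/M,\tag{1}$$
and if the initialization box is $x^*+\prod_jI_j$ with $[-1/M,1/M]\subset I_j\subset[-M,M]$. Examples are the sphere, axis-parallel ellipsoids of bounded condition number, and the Rastrigin function, for which $f_j(x)=x^2+10(1-\cos2\pi x)$.

**THEOREM 1 (CONVERGENCE RATE OF DE).** *There is an absolute constant $A$ such that the following holds for every $M$ and all large enough $D$. Let*
$$D/M\le\lambda\le D^M,\qquad D^{-1/100}\le Cr\le(\log D)^{-2A},\qquad F=\frac{(D/Cr)^{1/4}}{\lambda},$$
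*and put $L=Cr^{-1/A}\ge(\log D)^2$. On an $M$-admissible problem, with probability at least $1-e^{-L}$, every individual $x_i$ of every generation $n\le e^L$ satisfies*
$$\log\frac{\|x_i-x^*\|}{\sqrt D}=-(1+o(1))\sqrt{\frac{Cr}{2\pi D}}\;n+O(1).$$
*The error terms are uniform for fixed $M$ as $D\to\infty$.*

We show that each coordinate of the population follows a Gibbs law proportional to $e^{-\alpha_nf_j}$, with $\alpha_n$ growing geometrically. The difficulty is that the fate of an entry depends far more on the rest of its individual than on its own value. We remove this effect by weighting each individual by its *future* contribution to the population. The weights are close to $1$, and changing one entry rarely changes them. These two gains multiply, so the error is smaller than the selective force on the entry.

### 2.1 Notation and tools

Translate so that $x^*=0$. Put
$$q=Cr,\qquad k=qD,\qquad \kappa=k^{-1/2},\qquad h=q\kappa=\sqrt{q/D},\qquad \ell=\sqrt D/\lambda,\qquad K=\lceil L^2/q\rceil .$$
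Then $\kappa\le D^{-0.49}$, $\ell=O(D^{-1/2})$, $F=\ell\sqrt\kappa$ and $\kappa kF=O(\sqrt{q\kappa})$. Generation $n$ leads from time $n$ to time $n+1$, and $\mathcal F_n$ contains all draws made before it.

Constants written $C$, $O$, $\Omega$, $\Theta$ or $\asymp$ may depend on $M$. We write $X\lesssim Y$ or $X=\tilde O(Y)$ if $|X|\le L^eY$ for large $D$, with an absolute exponent $e$ **that does not depend on $A$**. Finitely many exponents occur, and we choose $A$ so that $L^e\le q^{-0.01}$ for all of them.

A quantity is *negligible* if it is $e^{-\Omega(L^2)}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We leave implicit all union bounds over $e^{O(L)}$ times, indices and grid points. Note that $D^{O(1)}\le e^L$.

We use three standard tools.

- *Freedman's inequality* [7], which includes Bernstein's. A martingale with increments bounded by $b$ and total conditional variance at most $v$ stays within $L\sqrt v+L^2b$ of its starting point w.o.p.
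- *The Berry–Esseen theorem* [3]. For a sum of independent centred $X_j$ with total variance $1$, the distribution function differs from the normal one by $O(\sum E|X_j|^3)$, both uniformly and in $L^1$.
- *Negative drift*, as in [9]. Let $\Delta\ge q^{0.45}$ and $X_0\le3\Delta/4$. Suppose that before some stopping time the increments of $X$ are polynomially bounded, are $\tilde O(q)$ w.o.p., and have mean at most $-q\Delta/5$ whenever $X\ge3\Delta/4$. Then w.o.p. $X\le\Delta$ up to and including that time, for $e^{O(L)}$ steps. Indeed, a crossing in $t$ steps needs a martingale deviation $\Omega(\Delta(1+qt))$, which has negligible probability by Azuma's inequality.

The class (1) is invariant under $f_j\mapsto\sigma^{-2}f_j(\sigma\,\cdot)$ for $\sigma\le1$, so any $\sigma\le1$ may serve as the unit of length. It gives $|f_j'(x)|\le M|x|$. It also gives the following decomposition.

**(S)** The interval $[-3L,3L]$ is a union of $O(L)$ *steep* intervals, on which $|f_j'|\ge L^{-12}$, and $O(L)$ *short* intervals of length $O(L^{-12})$.

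To see this, cut it into pieces of length at most $1/(4M^2)$. If $|f_j'|<1/(2M)$ somewhere on a piece, then $|f_j''|\ge1/(4M)$ on the whole piece.

**The Gibbs law.** Let $\rho_{j,n}$ be the empirical law of coordinate $j$ at time $n$. Define
$$Z_{il}=\frac1D\sum_j\big(f_j(x_{ij})-f_j(x_{lj})\big)^2,\qquad \tau_n^2=\frac1{\lambda^2}\sum_{i,l}Z_{il}=\frac2D\sum_j\operatorname{Var}_{\rho_{j,n}}(f_j),$$
$$\beta_n=\sqrt{2/\pi}\;h/\tau_n,\qquad \alpha_n=\sum_{m<n}\beta_m,\qquad \sigma_n=(1+\alpha_n)^{-1/2},$$
with $\beta_n=0$ if $\tau_n=0$. Note that $\sigma_{n+1}$ is $\mathcal F_n$-measurable.

Let $\gamma_{j,n}$ be the probability density $N_{j,n}^{-1}e^{-\alpha_nf_j}\mathbf 1_{I_j}$. By (1), $N_{j,n}\asymp\sigma_n$. The density is at most $C\sigma_n^{-1}e^{-x^2/(C\sigma_n^2)}$ everywhere, and at least $1/(C\sigma_n)$ for $|x|\le\sigma_n/M$. Hence, under $\gamma_{j,n}$,
$$\operatorname{Var}(x)\asymp\sigma_n^2,\qquad Ef_j\asymp\sigma_n^2,\qquad \operatorname{Var}(f_j)\asymp\sigma_n^4.\tag{2}$$

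Time $n$ is *Gibbs* if, for all $i,j$ and all intervals $J$,

- **(G1)** $|x_{ij}|\le L\sigma_n$;
- **(G2)** $|\rho_{j,n}(J)-\gamma_{j,n}(J)|\le q^{0.1}|J|/\sigma_n+L^3\ell$.

At such a time, integration by parts shows that the quantities in (2) agree under $\rho_{j,n}$ and $\gamma_{j,n}$ up to a factor $1+\tilde O(q^{0.1})$. So $\beta_n\asymp h/\sigma_n^2$ and $\sigma_{n+1}/\sigma_n=1-\Theta(h)$.

**Regular populations.** For distinct slots $i,a,b,c$, put $d_j=f_j(x_{aj}+F(x_{bj}-x_{cj}))-f_j(x_{ij})$. If slot $i$ draws $a,b,c$, its fitness difference is $\Gamma_i=\sum_jB_{ij}d_j$ and its *decision* is $s_i=\mathbf 1[\Gamma_i<0]$. Let $|u|_{2\pi}$ be the distance from $u$ to $2\pi\mathbb Z$. Time $n$ is *regular* if the following hold for all distinct slots, all $j$ and all intervals $J$.

- **(R1)** $|x_{ij}|\le2L\sigma_n$ and $\rho_{j,n}(J)\le L^{10}(|J|/\sigma_n+\ell)$.
- **(R2)** $|Z_{il}-Z_{i'l}|\le q^{0.45}\sigma_n^4$.
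- **(R3)** $h|f(x_i)-f(x_{i'})|\le q^{0.4}\sigma_n^2$.
- **(R4)** If $L^{-3}\le t\sigma_n^2\le\lambda/q$, then $|td_j|_{2\pi}\ge D^{-0.4}$ for at least $k/5$ coordinates.

Consider a regular time, in units $\sigma_n=1$. The short intervals of (S) have $\rho_{j,n}$-mass $O(1/L)$. For any $\mu$, the set $\{|f_j-\mu|\le r\}$ meets the steep intervals in mass $\tilde O(r+\ell)$. Hence $\tau_n$ and $1/\tau_n$ are $\tilde O(1)$, and $\sigma_{n+1}=1-\tilde O(h)$. Over $K+1$ regular generations, $\sigma$ changes only by a factor $1-o(1)$.

### 2.2 A single comparison

**LEMMA 1.** *Consider a regular time, in units $\sigma_n=1$. Fix $i,j$, condition on $a_i=a$, $b_i$, $c_i$ and $R_i$, and let $\Gamma'=\Gamma_i-B_{ij}d_j$. For every interval $J$:*

1. *$P(\Gamma'\in J)\lesssim\kappa(|J|+q/\lambda)$;*
2. *$P(\Gamma'\in J)=\kappa|J|/(\sqrt{2\pi}\,\tau_n)+\tilde O(q^{0.4}\kappa)$ if $J\subset[-L^3,L^3]$;*
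3. *$P(\Gamma'<u)=\frac12+\tilde O(q^{0.4})$ if $|u|\le L^3$;*
4. *$\kappa\,E\max(-\Gamma_i,0)=\tau_n/\sqrt{2\pi}+\frac h2(f(x_i)-f(x_a))+\tilde O(q^{0.45})$.*

PROOF. We have $|d_j|=O(L^2)$ and $d_j=f_j(x_{aj})-f_j(x_{ij})+\tilde O(F)$. So $\kappa\Gamma'$ has mean $h(f(x_a)-f(x_i))+\tilde O(\sqrt\kappa)$, which is $O(q^{0.4})$ by (R3). By (R2), its variance is $\tau_n^2+\tilde O(q^{0.45})$. The Berry–Esseen error is $\tilde O(\kappa)$. Items 3 and 4 follow by expanding the normal formulas in the mean.

The characteristic function of $\Gamma'$ has modulus at most
$$\exp\Big(-\frac q{10}\sum_{j'\ne j,R_i}|td_{j'}|_{2\pi}^2\Big).$$
For $|t|\le L^{-3}$ this is at most $\exp(-k\tau_n^2t^2/20)$. For $L^{-3}\le|t|\le\lambda/q$ it is $\exp(-\Omega(D^{0.18}))$ by (R4).

Let $\xi$ be an independent integrable variable, of fixed law, whose characteristic function is supported in $[-1,1]$. By Fourier inversion, $\Gamma'+q\xi/\lambda$ has a density that is $\tilde O(\kappa)$, with derivative $\tilde O(\kappa^2)$. This gives item 1. By item 1, adding $q\xi/\lambda$ changes the distribution function by $\tilde O(\kappa q/\lambda)$.

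Let $G$ be the distribution function of $\kappa(\Gamma'+q\xi/\lambda)$ minus the normal one with the mean and variance above. Then $|G|\lesssim\kappa$ and $|G''|\lesssim1$, so $|G'|\lesssim\sqrt\kappa$ by Taylor's formula. This gives item 2. □

In particular, at regular times,
$$E[s_i\mid a_i,b_i,c_i]=\tfrac12+\tilde O(q^{0.4}),\qquad E[s_iB_{ij}\mid a_i,b_i,c_i]=\tfrac q2+\tilde O(q^{1.4}).\tag{3}$$

### 2.3 The pedigree and the persistence of regularity

We say that the new entry $(i,j)$ *descends* from $(a_i,j)$ if $s_iB_{ij}=1$, and from $(i,j)$ otherwise. The *pedigree* of generation $n$ is the list of pairs $(a_i,s_i)$. It defines a stochastic matrix $P_n$ by
$$(P_n\chi)_i=\chi_i+qs_i(\chi_{a_i}-\chi_i).$$

**LEMMA 2.** *Given $\mathcal F_m$, the following hold w.o.p. for every $n\in[m,m+K+1]$ such that times $m,\dots,n-1$ are regular.*

1. *Each entry at time $m$ has at most $L^5$ descendants at time $n$.*
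2. *Each column of $P_{n-1}\cdots P_m$ has sum $1+\tilde O(q^{0.4})$.*
3. *If $n=m+K$, each such column is constant up to a negligible error.*

PROOF. We stop all processes at the first irregular time. The indicator of a set of descendants, and a column of the product, both start at a unit vector. Both evolve in $[0,1]^\lambda$ by $\chi_i\leftarrow\chi_i+u_i(\chi_{a_i}-\chi_i)$, with $u_i=s_iB_{ij}$ and $u_i=qs_i$ respectively.

Put $W=\sum_i\chi_i$. Since $\sum_iE\chi_{a_i}=W$, equation (3) shows that $W$ has drift $\tilde O(q^{1.4})W$. Reveal the slots one at a time. In the first case, the martingale part has increments at most $2$ and variance at most $2qW$ per generation. In the second case, these bounds are $2q$ and $2q^2W$. Stop when $W$ exceeds $L^5$, respectively $2$. Freedman's inequality bounds the deviation by $O(L^{4.5})$, respectively $\tilde O(\sqrt q)$. This proves items 1 and 2.

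For item 3, subtract the mean of the column, so that $\sum_i\chi_i=0$. By (3) and $E\chi_{a_i}=-\chi_i/(\lambda-1)$,
$$E\|P_n\chi\|^2\le\big(1-q+\tilde O(q^{1.4})\big)\|\chi\|^2.$$
Recentring only decreases the norm. After $K$ generations the expected squared norm is at most $e^{-L^2/2}$, and Markov's inequality applies. □

**LEMMA 3.** *The following holds w.o.p. Time $0$ is Gibbs, and whenever times $0,\dots,m$ are Gibbs with $m\le e^L$, times $0,\dots,m+K+1$ are regular.*

PROOF. At time $0$, apply Bernstein's inequality to intervals with endpoints in $\ell\mathbb Z$. The deviation is $\tilde O(\sqrt{|J|/\lambda}+1/\lambda)$, which gives (G2). Condition (G1) is clear. The left sides of (R2) and (R3) are initially $\tilde O(D^{-1/2})$ and $\tilde O(\sqrt q)$. We now show that w.o.p. no condition fails at a first irregular time $n\le m+K+1$.

*(R1).* This holds at Gibbs times, so let $n>m$. Since time $m$, the largest absolute entry has grown by at most $(1+2F)^{K+1}=1+o(1)$. Each entry is within $4LF(K+1)\sigma_m\le\ell\sigma_m$ of its ancestor at time $m$. By (G2) and Lemma 2, $\rho_{j,n}(J)\le L^5(C|J|/\sigma_m+2L^3\ell)$.

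*(R2).* Consider a regular time, in units $\sigma=1$. W.o.p. any two masks share at most $2qk$ coordinates. Bernstein's inequality then shows that w.o.p. the increment of $Z_{il}$ is
$$qs_i(Z_{a_il}-Z_{il})+qs_l(Z_{ia_l}-Z_{il})+\tilde O(q^2).$$
Let $X=Z_{il}-Z_{i'l}$ and $\Delta=q^{0.45}$. Except with probability $O(1/\lambda)$, none of $a_i,a_{i'},a_l$ lies in $\{i,i',l\}$, and then the differences in the display are at most $\Delta$ in absolute value. By (3), slots $i$ and $i'$ together contribute $-qX/2+o(q\Delta)$ to the drift of $X$. Slot $l$ contributes at most $q(\Delta-X)/2+o(q\Delta)$. The change of unit contributes $\tilde O(h)$. Negative drift applies.

*(R3).* Let $X=h(f(x_i)-f(x_{i'}))/\sigma^2$. Its increments are $\tilde O(q)$ w.o.p., because $\kappa\Gamma_i/\sigma^2\lesssim1$ w.o.p. By Lemma 1(4), its drift is $-qX/2+\tilde O(q^{1.45})$. Negative drift applies with $\Delta=q^{0.4}$.

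*(R4).* Let $n_0=\max(0,n-\lceil L^2\rceil)$ and take units $\sigma_{n_0}=1$. Since $|d_j|=O(L^2)$, it suffices to treat a fixed $t\in D^{-1}\mathbb Z\cap[L^{-4},2\lambda/q]$, with threshold $2D^{-0.4}$. We claim that at a regular time in $[n_0,n)$, coordinate $j$ of a random mutant, denoted $y$, satisfies
$$P\big(|tf_j(y)-\omega|_{2\pi}\le2D^{-0.4}\big)=o(1)\quad\text{uniformly in }\omega.\tag{4}$$

By (R1), $y$ lies in a short interval of (S) with probability $O(1/L)$. For the steep intervals, we fix two of the three indices of the mutant. If $t\le\lambda D^{-0.6}$, we leave the first index free and put $u=t$. Otherwise we leave the second index free and put $u=tF$. In both cases $D^{-0.35}\le u\le D^{-0.1}/\ell$.

As a function of the free entry, the phase $tf_j(y)$ has slope between $L^{-12}u$ and $O(Lu)$ in absolute value. The bad values of that entry thus form $\tilde O(1+u)$ intervals of length $\tilde O(D^{-0.4}/u)$. By (R1), their mass is $\lesssim(1+u)(D^{-0.4}/u+\ell)\lesssim D^{-0.05}$. This proves (4).

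Now fix $i,a,b,c$. Call a generation in $[n_0,n)$ a *success* if slot $i$ accepts a trial that gives $|td_j|_{2\pi}>2D^{-0.4}$ on at least $k/4$ coordinates of its mask, with $x_a,x_b,x_c$ held at their current values. By (4) and Markov's inequality, the mutant of slot $i$ has $D/2$ suitable coordinates with probability $1-o(1)$. By (3), a success therefore has conditional probability at least $1/3$.

If $n_0>0$, some generation is a success w.o.p. The other $O(L^2)$ masks drawn by the four slots touch only $O(L^2qk)=o(k)$ of its coordinates, so (R4) holds. If $n_0=0$, the proof of (4) applies to the independent uniform initial entries of $x_i$. W.o.p. $D/2$ coordinates are then suitable at time $0$, and only $O(L^2k)=o(D)$ of them change. □

Let $\mathcal B$ be the failure event of Lemma 3. Call $m\le e^L$ *safe* if every $m'\le m$ is Gibbs and satisfies $P(\mathcal B\mid\mathcal F_{m'})\le P(\mathcal B)^{1/2}$. By Doob's inequality, the second condition holds at all times w.o.p. Being safe is an $\mathcal F_m$-measurable event. Given $\mathcal F_m$ with $m$ safe, times $m,\dots,m+K+1$ are regular w.o.p.

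### 2.4 The selective force on one coordinate

**LEMMA 4 (LOW INFLUENCE).** *Let $m$ be safe, in units $\sigma_m=1$. Let $X$ be the population at time $m+1$, and let $\tilde X$ be an $\mathcal F_{m+1}$-measurable population with entries in $[-2L,2L]$. Run DE from both with the same draws for $K$ generations. Given $\mathcal F_{m+1}$, the probability that the first run is regular at times $m+1,\dots,m+K$ and that the pedigrees differ is*
$$\lesssim\kappa\,(1+\|X-\tilde X\|_1),$$
*where $\|\cdot\|_1$ is the sum of the absolute values of all entries.*

PROOF. Start from $\Theta=X-\tilde X$. Whenever $s_iB_{ij}=1$ in the first run, replace $\Theta_{ij}$ by $\Theta_{a_ij}+F(\Theta_{b_ij}-\Theta_{c_ij})$. Stop at the first irregular time. By (3), $E\|\Theta\|_1$ grows by at most a factor $1+\tilde O(q^{1.4})$ per generation, so it stays below $2\|X-\tilde X\|_1$.

Until some decision differs, $\Theta$ is the difference of the two populations, and all entries and mutants lie in $[-3L,3L]$. A first disagreement in slot $i$ therefore requires $|\Gamma_i|\le\sum_jB_{ij}e_{ij}$, where
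$$e_{ij}=CL\,\big(|\Theta_{ij}|+|\Theta_{a_ij}|+|\Theta_{b_ij}|+|\Theta_{c_ij}|\big).$$
The indicator of this event is at most
$$\mathbf 1\big[|\Gamma_i|\le q/\lambda\big]+\sum_j\frac{B_{ij}e_{ij}}{\max(|\Gamma_i|,q/\lambda)}.$$
Apply Lemma 1(1) on $O(\log D)$ dyadic scales. Given the indices, the expectation of the display is $\lesssim q\kappa(1/\lambda+\sum_je_{ij})$. Sum over the $\lambda$ slots and the $K\lesssim1/q$ generations. □

Define the row vector of *weights*
$$w_m=\mathbf 1^{\mathsf T}P_{m+K-1}\cdots P_m.$$
It is nonnegative and has sum $\lambda$. If $m$ is safe, Lemma 2 shows that w.o.p.
$$w_{m,i},\ w_{m+1,i}=1+\tilde O(q^{0.4})\ \text{ for all }i,\qquad w_{m+1}P_m-w_m\text{ is negligible}.\tag{5}$$
The last statement holds because $P_{m+K}$ fixes constant columns.

Fix a coordinate $j$ and a safe time $m$, in units $\sigma_m=1$. Write $\langle\cdot\rangle$ and $\operatorname{Cov}$ for mean and covariance under $\rho_{j,m}$, and $v_m$ for its variance. A *test function* is an $\mathcal F_m$-measurable $\psi\in C^3$, together with an $\mathcal F_m$-measurable envelope $p$, such that
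$$\ell^r|\psi^{(r)}(x')|\le p(x)\le C/\ell\qquad(0\le r\le3,\ |x|\le L,\ |x'-x|\le\ell).$$
Let $\psi_i$ and $\psi_i^+$ be the values of $\psi(x_{ij})$ at times $m$ and $m+1$, and let $p_i=p(x_{ij})$ at time $m$. Put
$$\Xi_m=\frac1\lambda\sum_i\big(w_{m+1,i}\psi_i^+-w_{m,i}\psi_i\big).$$

**LEMMA 5.** *Up to a negligible error,*
$$E[\Xi_m\mid\mathcal F_m]=-\beta_m\operatorname{Cov}(\psi,f_j)+\tfrac12qF^2v_m\langle\psi''\rangle+\tilde O\big(q^{0.4}h\langle p\rangle\big).$$

PROOF. All expectations are conditional on $\mathcal F_m$. All variables are polynomially bounded, so negligible events contribute negligible errors, which we omit.

Let $\eta=(\psi_i^+)_i-P_m(\psi_i)_i$. Let $\omega_i$ be $w_{m+1,i}-1$, clipped at the bound in (5). By (5), w.o.p. and up to a negligible error,
$$\Xi_m=\Xi^0_m+\Xi^1_m,\qquad \Xi^0_m=\frac1\lambda\sum_i\eta_i,\qquad \Xi^1_m=\frac1\lambda\sum_i\omega_i\eta_i.$$
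Fix $i$ and drop it from $a,b,c,s,R$. Write $B=B_{ij}$ and $\delta=x_{bj}-x_{cj}$. Taylor's formula gives $\eta_i=\eta^{(1)}+\eta^{(2)}+\eta^{(3)}$, where
$$\eta^{(1)}=s(B-q)(\psi_a-\psi_i),\qquad \eta^{(2)}=sB\,\psi'(x_{aj})F\delta,$$
$$\eta^{(3)}=sB\Big(\tfrac12\psi''(x_{aj})F^2\delta^2+\tilde O(\kappa^{3/2}p_a)\Big).$$

Let $U\in[-1,1]$ be a function of the pedigrees of generations $m+1,\dots,m+K$. Let $H$ be a polynomially bounded function of the draws of the other slots in generation $m$. We claim that
$$|E[UH\eta_i]|\lesssim h\,(p_i+\langle p\rangle)\,E|H|.\tag{6}$$

*The term $\eta^{(1)}$.* The event $R=j$ has probability $1/D\le q^{0.4}h$ and is harmless. Otherwise, averaging $Us(B-q)$ over the bit $B$ gives
$$q(1-q)\big[(Us)|_{B=1}-(Us)|_{B=0}\big].$$
Flipping $B$ changes $s$ with probability $\tilde O(\kappa)$, by Lemma 1(1). If $s$ is unchanged, at most one entry of the next population changes. Then $U$ changes with probability $\tilde O(\kappa)$, by Lemma 4. These bounds hold given $a,b,c$ and the other slots' draws, apart from the negligible event of irregularity. This proves (6) for $\eta^{(1)}$.

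*The term $\eta^{(2)}$.* We have $|\eta^{(2)}|\lesssim B\sqrt\kappa\,p_a$. Exchanging $b$ and $c$ preserves the law of the draws and reverses the sign of $\delta$. W.o.p. the mask has at most $2k$ coordinates, and then the exchange moves the trial point by $\tilde O(kF)$ in $\|\cdot\|_1$. By Lemmas 1(1) and 4, given $B=1$ it changes $Us$ with probability $\lesssim\kappa(1+kF)\lesssim\sqrt{q\kappa}$. Hence
$$|E[UH\eta^{(2)}]|\lesssim\sqrt q\,h\langle p\rangle E|H|.\tag{7}$$

*The term $\eta^{(3)}$.* Here $|\eta^{(3)}|\lesssim B\kappa p_a$, which completes (6).

Taking $U$ proportional to $\omega_i$ and $H=1$ in (6) gives $E\Xi^1_m\lesssim q^{0.4}h\langle p\rangle$. It remains to compute $E\Xi^0_m$. Given $a,b,c$ and $R\ne j$, Lemma 1(2) gives
$$\begin{aligned}E\eta^{(1)}&=q(1-q)(\psi_a-\psi_i)\big[P(\Gamma'<-d_j)-P(\Gamma'<0)\big]\\&=-\tfrac12\beta_m(\psi_a-\psi_i)\big(f_j(x_{aj})-f_j(x_{ij})\big)+\tilde O\big(q^{0.4}h(p_a+p_i)\big).\end{aligned}$$
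Averaging over $i$ and $a$ yields the covariance term. The term $\eta^{(2)}$ goes into the error by (7). The term $\eta^{(3)}$ yields $\frac12qF^2v_m\langle\psi''\rangle$, by (3) and $E[\delta^2\mid a]=2v_m+\tilde O(1/\lambda)$. □

**LEMMA 6.** *Fix a range of $\tilde O(1/h)$ consecutive times. At each safe time $m$ in it, choose a test function with $\langle p\rangle\lesssim1$. Put $\Xi_m=0$ at the other times. Then w.o.p. all partial sums of $\Xi_m-E[\Xi_m\mid\mathcal F_m]$ are $\tilde O(q^{0.15})$.*

PROOF. We have $|\eta_i|\le(B_{ij}+q)(p_i+p_{a_i})$ and $\lambda\ell=\sqrt D$. So, conditionally on $\mathcal F_m$,
$$\frac{|\eta_i|}\lambda=O(D^{-1/2}),\qquad \frac1\lambda\sum_iE|\eta_i|\lesssim q,\qquad \frac1{\lambda^2}\sum_iE\eta_i^2\lesssim\frac q{\sqrt D}=\sqrt q\,h.$$
The $\eta_i$ of one generation are conditionally independent. Freedman's inequality bounds the centred partial sums of $\Xi_m^0$ by $\tilde O(q^{1/4})$. It also gives $|\Xi_m^1|\lesssim q^{1.4}$ w.o.p., and we clip $\Xi_m^1$ at this level.

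For $i\ne l$, apply (6) with $U$ proportional to $\omega_i\omega_l$ and $H=\eta_l$. Together with the diagonal terms, this gives
$$E[(\Xi_m^1)^2\mid\mathcal F_m]\lesssim q^{0.8}\big(\sqrt q\,h+qh\big)\lesssim q^{1.3}h.$$
Since $\Xi_m^1$ is $\mathcal F_{m+K+1}$-measurable, its centred values along one residue class modulo $K+1$ are martingale differences. A class has $\tilde O(q/h)$ terms, so its partial sums are $\tilde O(q^{1.15})$ w.o.p. There are $K+1\lesssim1/q$ classes. □

### 2.5 The Gibbs law persists

**LEMMA 7.** *W.o.p., for every $n\le e^L$ such that $n-1$ is safe, (G1) holds at time $n$.*

PROOF. Fix $j$ and a small constant $u>0$. Let
$$\Psi_m(x)=e^{-uL^2}\cosh(uLx/\sigma_m),\qquad Y_m=\frac1\lambda\sum_iw_{m,i}\Psi_m(x_{ij}),$$
with entries taken at time $m$. Let $m$ be safe, in units $\sigma_m=1$. Then $0\le\Psi_{m+1}-\Psi_m\le ChuL|x|\Psi_{m+1}$. Apply Lemma 5 with $\psi=\Psi_{m+1}$ and $p=2\psi$. Since $\beta_m\asymp h$, $f_j\ge x^2/M$ and $\langle f_j\rangle\le C$, we get, up to a negligible error,
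$$E[Y_{m+1}-Y_m\mid\mathcal F_m]\le h\,\big\langle(CuL|x|-x^2/C+C)\,\Psi_{m+1}\big\rangle .$$
For small $u$, the factor in parentheses is negative when $|x|\ge L/2$. When $|x|<L/2$, $\Psi_{m+1}$ is negligible. So the expected increment is at most negligible.

Also $Y_0$ is negligible and $Y_m\ge0$. Summing over the safe times $m<n$ shows that $E[Y_n;\ n-1\text{ safe}]$ is negligible. By (5), a violation of (G1) in coordinate $j$ gives $Y_n\ge1/(4\lambda)$ w.o.p. Markov's inequality concludes. □

**LEMMA 8.** *W.o.p., for every $n\le e^L$ such that $n-1$ is safe, (G2) holds at time $n$.*

PROOF. Fix $j$ and $n$, and let $m_0=\max(0,n-\lceil L/h\rceil)$. If $n-1$ is safe, then $\sigma_{m_0}/\sigma_n\le e^{CL}$. If moreover $m_0>0$, then $\sigma_{m_0}/\sigma_n\ge e^{L/C}$.

*Step 1: kernels that absorb mutation.* Let $\varphi_V$ be the centred normal density of variance $V$. Given $V_{m_0}$ and $z$, define, as long as the variances are positive,
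$$V_{m+1}=V_m-qF^2v_m,\qquad u_m(z)=\frac1\lambda\sum_i\varphi_{V_m}(x_{ij}-z),\qquad Y_m=\frac1\lambda\sum_iw_{m,i}\varphi_{V_m}(x_{ij}-z),$$
with entries taken at time $m$. Let $(V_{m_0}/\sigma_{m_0}^2,\ z/\sigma_{m_0})$ range over a grid of mesh $e^{-C'L}$ in $[0,1]\times[-2L,2L]$, with $C'$ large.

At safe times, $qF^2v_m=h\ell^2v_m\asymp\ell^2(\sigma_m^2-\sigma_{m+1}^2)$. So some grid value of $V_{m_0}$ gives $V_n\in[\ell^2\sigma_n^2,2\ell^2\sigma_n^2]$. For that value, $V_m\asymp\ell^2\sigma_m^2$ throughout $[m_0,n]$.

This value depends on the future, so we apply Lemmas 5 and 6 at every grid point. We take
$$\psi=\sigma_m\varphi_{V_{m+1}}(\cdot-z),\qquad p(x)=C\ell^{-1}e^{-|x-z|/(\ell\sigma_m)}$$
when $V_{m+1}\asymp\ell^2\sigma_m^2$ holds with the constants just obtained, and $\psi=0$ otherwise. This choice is $\mathcal F_m$-measurable, and (G2) gives $\langle p\rangle\lesssim1$.

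From now on we use the good value of $V_{m_0}$ and a grid point $|z|\le2L\sigma_n$. Write $\mu_m=\langle f_j\rangle$ at time $m$. Since $\partial_V\varphi_V=\frac12\varphi_V''$, equation (5) gives
$$\sigma_m(Y_{m+1}-Y_m)=\Xi_m-\tfrac12qF^2v_m\langle\psi''\rangle+\tilde O(q^{0.4}h).$$
Since $\psi$ has width of order $\ell\sigma_m$ around $z$,
$$\beta_m\operatorname{Cov}(\psi,f_j)=\beta_m(f_j(z)-\mu_m)\,\sigma_mY_m+\tilde O(q^{0.4}h).$$
The mutation term of Lemma 5 cancels, and we obtain
$$Y_{m+1}=e^{\beta_m(\mu_m-f_j(z))}\,Y_m+e_m/\sigma_m,\tag{8}$$
where all partial sums of the $e_m$ are $\tilde O(q^{0.15})$.

*Step 2: solving the recursion.* The derivative of $-\log\int_{I_j}e^{-\alpha f_j}$ in $\alpha$ is the Gibbs mean of $f_j$. Therefore $\beta_r\mu_r=\log(N_{j,r}/N_{j,r+1})+\tilde O(q^{0.1}h)$ at safe times, and
$$\exp\sum_{m\le r<n}\beta_r\mu_r\asymp\frac{\sigma_m}{\sigma_n}\qquad(m_0\le m\le n).$$
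When we solve (8), the coefficient of $e_m$ in $\sigma_nY_n$ is
$$\frac{\sigma_n}{\sigma_m}\exp\sum_{m<r<n}\beta_r(\mu_r-f_j(z)).$$
It is $O(1)$, and consecutive coefficients differ by $\tilde O(h)$. Summation by parts and (5) give
$$\sigma_nu_n(z)=C_n\,e^{-(\alpha_n-\alpha_{m_0})f_j(z)}\,\sigma_{m_0}u_{m_0}(z)+\tilde O(q^{0.15}),\tag{9}$$
where $C_n\asymp1$ does not depend on $z$. Both main terms have polynomial Lipschitz constants in $z/\sigma_n$, so (9) extends from the grid to all $|z|\le2L\sigma_n$.

*Step 3: the starting profile is flat.* Suppose that $m_0>0$. Then $|z|/\sigma_{m_0}\le2Le^{-L/C}$, which is smaller than any power of $1/D$. Hence $z\in I_j$, and in (9) we may replace $u_{m_0}(z)$ by $u_{m_0}(0)$ and $\alpha_{m_0}f_j(z)$ by $0$.

Suppose that $m_0=0$. Let $\mathcal E$ be the set of points of $[-2L\sigma_n,2L\sigma_n]$ within $L\ell$ of an endpoint of $I_j$. Bernstein's inequality gives $u_0\le C$ on this interval, and $u_0=\mathbf 1_{I_j}/|I_j|+\tilde O(D^{-1/4})$ off $\mathcal E$. The set $\mathcal E$ is empty unless $1/\sigma_n=O(L)$. By (9), it has mass $O(L^2\ell)$ under both $u_n$ and $\gamma_{j,n}$.

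In both cases there is a number $\Lambda$ such that
$$u_n(z)=\Lambda\gamma_{j,n}(z)+\tilde O(q^{0.15}/\sigma_n)\qquad(|z|\le2L\sigma_n),$$
except on a set of mass $O(L^2\ell)$. Both densities have negligible mass outside this interval; for $u_n$ this follows from Lemma 7. Integrating gives $\Lambda=1+\tilde O(q^{0.15})$.

Finally, $u_n=\rho_{j,n}*\varphi_{V_n}$. Up to a negligible error, $\rho_{j,n}(J)$ therefore lies between the integrals of $u_n$ over $J$ shrunk and enlarged by $L\ell\sigma_n$. Hence
$$|\rho_{j,n}(J)-\gamma_{j,n}(J)|\le\tilde O(q^{0.15})\,|J|/\sigma_n+O(L^2\ell),$$
which implies (G2). □

PROOF OF THEOREM 1. By Lemmas 3, 7 and 8 and induction, w.o.p. every time $n\le e^L$ is safe and regular.

In the variable $\xi=x/\sigma_n$, we have $f_j(x)/\sigma_n^2=\frac12f_j''(0)\xi^2+O(\sigma_n|\xi|^3)$ and $\alpha_n\sigma_n^2=1-\sigma_n^2$. Half the square of a standard normal variable has variance $1/2$. Laplace's method thus gives
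$$\operatorname{Var}_{\gamma_{j,n}}(f_j)=\tfrac12\sigma_n^4\,(1+O(\sigma_n)),$$
whatever the value of $f_j''(0)$. With (2), this yields $\sigma_n^2/\tau_n=1+O(\sigma_n)+\tilde O(q^{0.1})$. Therefore
$$\log\frac{\sigma_n}{\sigma_{n+1}}=\tfrac12\log(1+\beta_n\sigma_n^2)=\frac h{\sqrt{2\pi}}\big(1+O(\sigma_n)+\tilde O(q^{0.1})\big).$$
Since $\sigma_{n+1}/\sigma_n=1-\Theta(h)$, we have $\sum_nh\sigma_n=O(1)$. So $\log\sigma_n=-(1+o(1))\,nh/\sqrt{2\pi}+O(1)$.

By (2), the mean fitness of the population is $\asymp D\sigma_n^2$. By (R3), every fitness differs from the mean by $o(D\sigma_n^2)$. Finally, $f(x)\asymp\|x\|^2$ by (1). □

**PROPERTY 1 (RUNTIME OF DE/RAND).** *In the setting of Theorem 1, let $\exp(-e^{L/2})\le\epsilon\le1$. With probability at least $1-e^{-L}$, the population first reaches precision $\epsilon$ after*
$$(1+o(1))\sqrt{2\pi D/Cr}\;\log(\sqrt D/\epsilon)$$
*generations.*

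PROOF. This number is $o(e^L)$, and $\log(\sqrt D/\epsilon)$ tends to infinity. Apply Theorem 1. □

**Remarks.** With $Cr=(\log D)^{-2A}$, the runtime is $O(\sqrt D(\log D)^A\log(D/\epsilon))$. By the branching factor bound, an algorithm making one comparison per step has rate $O(1/D)$. So DE with $\lambda=D$ is faster than every such algorithm by a factor $\Omega(\sqrt D/(\log D)^A)$. Within Theorem 1, raising $\lambda$ from $D$ to $D^M$ does not change the leading term. All statements also hold for strictly increasing transformations of $f$.

## 3. SPEED-UP AND SCALABILITY OF PARALLEL DIFFERENTIAL EVOLUTION

Theorem 1 concerns one parametrization. We now show that no other time-independent choice gives linear scalability. Here the distinct indices $a_i,b_i,c_i\ne i$ may be chosen by any rule, before the mask is drawn.

**THEOREM 2 (LOWER BOUND FOR DE).** *Fix $M\ge2$. Let $f(x)=\|x-x^*\|^2$ with $x^*\in[-1,1]^D$ and $\|x^*\|\ge\sqrt D/2$, and initialize in $[-M,M]^D$. Let $4\le\lambda\le D^M$, $F\in[0,2]$ and $Cr\in[0,1]$ be arbitrary and constant in time. There is $C=C(M)$ such that, for large $D$ and with probability at least $1-1/D$, no individual is within $\|x^*\|/2$ of $x^*$ at any time*
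$$n\le\max\left\{\frac1C\Big(\frac D{\log D}\Big)^{1/4},\ \min\left\{\frac1{Cr\cdot F},\ \frac1C\Big(\frac D{\log D}\Big)^{1/2}\right\}\right\}.$$

PROOF. Write $q=Cr$ and $T=C_1\sqrt{D\log D}$, with $C_1=C_1(M)$ large. We use Hoeffding's inequality polynomially many times, within the first $\sqrt D$ generations, so the total failure probability is at most $1/D$.

The fitness of a slot never increases, so all individuals and mutants have norm $O(\sqrt D)$. Let $S_n=\max_i|x_i\cdot x^*|$. Initially $S_0\le T$. By Hoeffding's inequality for the mask, the scalar product of a trial point with $x^*$ is within $T$ of
$$\big((1-q)x_i+qx_{a_i}+qF(x_{b_i}-x_{c_i})\big)\cdot x^*.$$
The forced coordinate contributes only $O(\sqrt D)$. Whatever the decisions are, $S_{n+1}\le(1+2qF)S_n+T$, so $S_n\le(n+1)e^{2qFn}T$. A point within $\|x^*\|/2$ of $x^*$ has scalar product at least $D/8$ with $x^*$. This gives the second term of the maximum.

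That term implies the first unless $qF\ge C(\log D/D)^{1/4}$, which we now assume. In the initial population, for fixed distinct $i,a,b,c$, the differences $d_j$ are independent and bounded, with mean $2F^2M^2/3$. Hence $\sum_jd_j\ge F^2D-T$ for all quadruples. As long as no trial has been accepted, every trial therefore has
$$\Gamma_i\ge qF^2D-2T\ge(qF)^2D-2T>0,$$
provided $C^2>2C_1$. So the population does not move during the first $\sqrt D$ generations. □

**Remarks.** The parameters of Theorem 1 satisfy $Cr\cdot F\le D^{-1/2}$. Among all such parameters, with $D\le\lambda\le D^M$, the best runtime for a fixed precision on the sphere is thus $\sqrt D$ up to a power of $\log D$. For the tuning $Cr=0.44$, $F=0.5\lambda^{-0.4}$, $\lambda=2D$ proposed in [2], Theorem 2 gives a runtime $\Omega(D^{0.4})$.

## 4. SPEED-UP AND SCALABILITY OF PARALLEL PARTICLE SWARM OPTIMIZATION

For PSO it is enough to refine the count of [2, 18]. Particles communicate only through $g$, so most comparisons have no effect on the output.

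**THEOREM 3 (LOWER BOUND FOR PSO).** *Consider global-best PSO with arbitrary parameters, and with scalar or coordinatewise random coefficients. Take $N$ objective functions whose optima are pairwise more than $2\epsilon$ apart. Suppose that on each of them, with probability at least $1-\delta$, the global best after $n$ generations is within $\epsilon$ of the optimum. Then*
$$(n+1)\log\lambda+\tfrac12n(n+1)\log2\ \ge\ \log\big((1-\delta)N\big).$$
*In particular, for spheres with optimum in $[-1,1]^D$, if $\lambda\le D^M$, $\epsilon\le\sqrt D/4$ and $\delta\le1/2$, then $n_{\epsilon,\delta}=\Omega(\sqrt D)$.*

PROOF. Fix the initialization and all random coefficients. Let $g_m$ be the global best at time $m$. The personal best of particle $i$ at time $m$ is determined by $g_0,\dots,g_{m-1}$ and the outcomes of its own $m$ comparisons. Since $g_m$ is one of the personal bests, it takes at most $\lambda2^m$ values given $g_0,\dots,g_{m-1}$.

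Over all objective functions, $g_n$ therefore takes at most $\lambda^{n+1}2^{n(n+1)/2}$ values. Each value is within $\epsilon$ of at most one of the $N$ optima. Averaging over the randomness gives the inequality.

For the last statement, a greedy choice gives $e^{\Omega(D)}$ points of $\{-1,1\}^D$ at pairwise Hamming distance at least $D/4$, hence at Euclidean distance at least $\sqrt D$. □

## 5. CONCLUSION

For a population proportional to the dimension, the runtime bounds of [2] are not tight. Neither DE with time-independent parameters nor global-best PSO is linearly scalable in the sense of Section 1.2.

**Parametrization of differential evolution for large population sizes.** DE nevertheless has a polynomial speed-up. With small $Cr$ and $F=(D/Cr)^{1/4}/\lambda$, its rate on admissible separable functions is asymptotically $\sqrt{Cr/(2\pi D)}$. The proof separates the roles of the operators. Crossover and selection cool a Gibbs law in each coordinate, which is why local minima do not affect the rate. Mutation smooths the population at a small scale, and the search later zooms in to that scale.

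The results have limits. Theorem 1 requires separability, and its constant $A$ is large, so it is an asymptotic statement rather than a tuning rule for moderate dimensions. It says nothing beyond $e^L$ generations. The bound of Theorem 2 does not grow with the required precision.

**Further work.** For fixed precision on the sphere, the best runtime exponent of DE over all time-independent parameters lies between $1/4$ and $1/2$. The proof of Theorem 2 shows that a gap can arise only when $D^{-1/2}<Cr\cdot F=O((\log D/D)^{1/4})$. We expect the exponent to be $1/2$, but have not proved it. The exact rate for constant $Cr$, where the weights are no longer close to $1$, is also open.
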